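# A Minimax Semi-Parametric Contextual Bandit with Common Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semi-parametric contextual bandit, an item's expected reward is a parametric function of its evolving features plus an item bias. A promotion also shifts all rewards together, and features computed from clicks react to the learner. Known regret bounds that allow both effects grow at least linearly in the number $L$ of items. We determine the minimax regret of this problem for cascading lists of length $K$ and an arbitrary class of $N$ parametric functions. Over $T\ge KL\ln(eN)$ rounds, with $L/K$ an integer at least 4, it is

$$\tilde\Theta\left(\sqrt{LT\Big(1+\frac{\ln N}{K}\Big)}\right).$$

Adversarial shocks and reactive features therefore cost only logarithmic factors, and longer lists make the parametric part cheaper. The main tool is a family of confidence intervals for bias differences, whose total width we bound through the entropy of a random walk.

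## 1 Introduction

A bandit algorithm learns which items are good while it recommends them. Non-parametric algorithms keep one estimate per item, and parametric algorithms share one model of the features. Peng *et al.* [2019] combine the two for features that change over time. In their model, item $a$ has expected reward $g(\theta^*,x_{t,a})+b^*_a$. For linear $g$ in dimension $d$, they state a regret bound of $\tilde O(\sqrt{dKT}+\sqrt{KLT})$ for their algorithm SPUCB.

Their motivating example is the Singles' Day sale. Such an event does more than move the features. It changes the willingness to click on every item at once, by an unobserved amount $\nu_t$. SPUCB estimates a bias by averaging the past rewards of one item, so it confuses a good item with an item shown at a good time.

The shock can be cancelled by randomizing between two items, but this measures only the *difference* of their biases. The features decide which pairs are worth comparing, and they may depend on past noise. For general linear models, this dependence increases the minimax regret by a polynomial factor [Jin, 2026].

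In this paper, we ask what the model of Peng *et al.* costs when such shocks are present. We answer this for general $g$ with matching upper and lower bounds, up to logarithms (Theorems 5.2 and 5.3). The biases cost $\sqrt{LT}$ and the parametric part costs $\sqrt{LT\ln N/K}$. The lower bound uses no shocks and features fixed in advance. As far as we know, the upper bound is new even in that setting. Throughout, $\tilde O$ and $\tilde\Theta$ hide only powers of $\ln(LT)$.

## 2 Related Work

Three lines of work meet in this problem.

Firstly, item biases are a special case of hybrid linear payoffs, which Das and Sinha [2024] analyze under a diversity assumption. The analysis of Peng *et al.* [2019] uses the index sets of Auer [2002], which need features fixed in advance. With reactive features, one can treat the biases as $L$ more parameters. For $K=1$ and no shocks, SquareCB [Foster and Rakhlin, 2020] then gives $\tilde O(\sqrt{LT(L+\ln N)})$. The optimal bound for general linear models [Jin, 2026] is still of order at least $L^{3/4}\sqrt T$.

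Secondly, common shocks were studied by Greenewald *et al.* [2017] and Krishnamurthy *et al.* [2018], from whom we take the idea of cancelling them by randomization. The latter allow reactive features, but with item biases their bound is at best $\tilde O((d+L)\sqrt T)$. EXP4 [Auer *et al.*, 2002] over a grid of biases also pays $L\sqrt T$. Sharper results are known when features or gaps are constant [Kim *et al.*, 2025; Zierahn *et al.*, 2026].

Thirdly, cascading bandits [Kveton *et al.*, 2015] without features have minimax regret $\tilde\Theta(\sqrt{LT})$ [Vial *et al.*, 2022]. Liu *et al.* [2023] give variance-aware bounds for linear contexts. Qin and Zhang [2026] treat general function classes under semi-bandit feedback. These models have no shocks.

We also borrow several techniques:

- Optimism relative to an incumbent comes from dueling bandits [Zoghi *et al.*, 2014].
- Playing a stationary distribution comes from Blum and Mansour [2007].
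- Jin [2026] adds confidence widths to the experts' rewards, as we do.
- Lemma 5.1 adapts the entropy method for harmonic functions [Erschler and Karlsson, 2010; Benjamini *et al.*, 2015] to a growing graph.

## 3 Semi-Parametric Contextual Bandit with Common Shocks

There are $L$ arms, a list length $K\le L$ and a horizon $T$. The agent knows a function $g$ and a parameter set $\Theta$ of size $N$. It does not know $\theta^*\in\Theta$ or $b^*\in[-1,1]^L$.

In round $t$, the environment chooses features $x_{t,a}$ and a shock $\nu_t$. They may depend arbitrarily on the parameters and on all earlier rounds. Only the features are revealed. The expected reward of arm $a$ is

$$w_t(a)=g(\theta^*,x_{t,a})+b^*(a)+\nu_t\in[0,1].\tag{1}$$

The agent shows a list $A_t$ of $K$ distinct arms. Each arm attracts the user independently with probability $w_t(a)$. The user examines the list in order and stops at the first attractive arm, which is clicked. The agent sees the outcomes of the $O_t$ examined positions. With $f(A,w)=1-\prod_{a\in A}(1-w(a))$, the regret is

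$$\mathrm R(T)=\mathbb E\sum_{t=1}^T\Big(\max_A f(A,w_t)-f(A_t,w_t)\Big).$$

When $K=1$, our upper bounds allow any rewards in $[0,1]$ with means (1).

Call each examined position a *trial*, and number the trials $s=1,2,\dots$ in time order. There are at most $\tau=KT$ of them. A trial at position $k$ inherits the features $x_{s,a}$ and means $w_s$ of its round. It has a set $\mathcal A_s$ of arms not yet listed and $m_s=K-k+1$ open positions. Its arm is $a_s$ and its reward is $r_s$. Note that $\sum_s r_s\le T$.

Any rule that acts trial by trial can be used to build lists. The agent fills each position as if all earlier positions of the round had returned 0. After the feedback, it keeps only the examined positions, with their true rewards. On those positions the supposition was correct. We write $\mathbb E_s$ for expectation given everything before the agent's random draws in trial $s$, including $w_s$.

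Let $w_s^{\max}=\max_{a\in\mathcal A_s}w_s(a)$ and $\kappa=1+\ln K$, and define

$$\Delta_s(u)=\frac1{m_s}\max_{S\subseteq\mathcal A_s,\,|S|=m_s}\sum_{v\in S}\big(w_s(v)-w_s(u)\big)_+,\qquad D=\mathbb E\sum_s\Delta_s(a_s).$$

**Lemma 3.1.** *Every policy satisfies $\mathrm R(T)\le D$ and*

$$\mathbb E\sum_s\frac{w_s^{\max}}{m_s}\le\frac{2\kappa}{K}(T+KD).$$

*Proof.* Fix a round and its list, and index by position. Let $F_k$ be the smallest no-click probability of a list that starts with $a_1,\dots,a_k$. The regret of the round is $F_K-F_0$.

Let $\bar w$ be the $m_k$-th largest mean in $\mathcal A_k$. If $w(a_k)\ge\bar w$, then $F_k=F_{k-1}$. Otherwise one factor $1-\bar w$ of $F_{k-1}$ is replaced by $1-w(a_k)$. In both cases,

$$F_k-F_{k-1}\le(\bar w-w(a_k))_+\prod_{j<k}(1-w(a_j)).$$

The first factor is at most $\Delta_k(a_k)$, and the product is the probability that position $k$ is examined. Hence $\mathrm R(T)\le D$.

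Next, $w_k^{\max}$ is non-increasing in $k$, and $w_j^{\max}\le w(a_j)+K\Delta_j(a_j)$. So for $k\le O_t$,

$$w_k^{\max}\le\frac1k\sum_{j\le O_t}\big(w(a_j)+K\Delta_j(a_j)\big).$$

Now use $\sum_{k=1}^K\frac1{k(K+1-k)}\le\frac{2\kappa}K$ and $\mathbb E\sum_s w_s(a_s)=\mathbb E\sum_s r_s\le T$. □

## 4 Paired UCB Framework

In each trial the agent chooses an *incumbent* $u_s$ and a *challenger* $v_s$, possibly equal, and tosses a fair coin. On heads it plays $v_s$ and records $y_s=2r_s$. On tails it plays $u_s$ and records $y_s=-2r_s$. Thus $\sum_s y_s^2\le4T$.

Write $\nabla_s e=e(v_s)-e(u_s)$ for $e\in\mathbb R^L$, and $\nabla_s g_\theta=g(\theta,x_{s,v_s})-g(\theta,x_{s,u_s})$. Given the past and the pair, the noise

$$\xi_s=y_s-\nabla_s g_{\theta^*}-\nabla_s b^*$$

has mean zero, whatever the shock.

The usual least-squares intervals are invalid for such data. Suppose $g=0$, $b^*=0$ and $\nu_t=1/2$. Compare arm 1 with each arm $a\ge3$. Then compare $a$ with arm 2 only if the first comparison gave $y=2$. Least squares estimates $b^*(2)-b^*(1)$ as about 2, with a nominal standard error of $O(L^{-1/2})$. We use two tests on the residuals instead.

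Set

$$\Lambda=\ln(3\tau),\quad h=\lceil300\Lambda^2\rceil,\quad\beta=1+\ln(6\tau^2),\quad J=\lceil\log_2(4\tau)\rceil,\quad\lambda=\min\Big\{\tfrac14,\sqrt{Jh\beta L/T}\Big\}.$$

Equation (3) below defines a width $W_s(u,v)\in[0,4]$ from the trials before $s$. Abbreviate $W_s=W_s(u_s,v_s)$. Trial $s$ has *level* $\epsilon\in\{4,2,\dots,2^{3-J}\}$ if $\epsilon/2<W_s\le\epsilon$. A trial with no level has $W_s\le1/\tau$.

For each level and each arm, list the trials of that level whose pair contains the arm. Cut this list into consecutive *blocks* of $n_\epsilon=\lceil48h\beta/(\lambda\epsilon)\rceil$ trials, the last possibly shorter. A trial with a level lies in one block $B_s$ of $v_s$ and one block $B'_s$ of $u_s$. Number all blocks in order of creation by integers in $[2\tau]$.

Let $\mathbf A_s$ be the $2\tau\times2\tau$ matrix with entry $1$ at $(B_s,B_s')$, entry $-1$ at $(B_s',B_s)$ and zeros elsewhere. Put $\mathbf A_s=0$ if $s$ has no level. Define the diagonal matrix

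$$\mathbf C_s=\frac\beta\lambda\mathbf I+\lambda\sum_{\ell\le s}y_\ell^2\mathbf A_\ell^\top\mathbf A_\ell.$$

Call a real sequence $(\rho_\ell)_{\ell<s}$ *quiet* if, for every $s'<s$, the matrix $\mathbf M=\sum_{\ell\le s'}\rho_\ell\mathbf A_\ell$ satisfies

$$|\mathbf M\mathbf 1|\le\mathbf C_{s'}\mathbf 1\ \text{ entrywise},\qquad\mathrm i\,\mathbf M\preceq\mathbf C_{s'}.\tag{2}$$

Here $\mathrm i=\sqrt{-1}$, so $\mathrm i\mathbf M$ is Hermitian. The quiet sequences form a closed convex set. Complex conjugation shows that this set is symmetric about 0. Define

$$\begin{aligned}
\mathcal C_s(\theta)&=\{b\in[-1,1]^L:(y_\ell-\nabla_\ell g_\theta-\nabla_\ell b)_{\ell<s}\text{ is quiet}\},\\
\mathcal D_s&=\{e\in[-2,2]^L:(\tfrac12\nabla_\ell e)_{\ell<s}\text{ is quiet}\},\\
W_s(u,v)&=\max_{e\in\mathcal D_s}\big(e(v)-e(u)\big).
\end{aligned}\tag{3}$$

The sets $\mathcal D_s$ are symmetric and decrease with $s$. The difference of any two points of $\mathcal C_s(\theta)$ lies in $\mathcal D_s$.

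**Lemma 4.1.** *With probability at least $1-1/\tau$, the noise sequence is quiet, even with $\mathbf C_{s'}-4\mathbf I$ in place of $\mathbf C_{s'}$. In particular, $b^*\in\mathcal C_s(\theta^*)$ for all $s$.*

*Proof.* Condition on the past and the pair, which determine $\mathbf A_s$. Since $\exp(z-z^2)\le1+z$ for $z\ge-1/2$,

$$\mathbb E\exp(x\xi_s-x^2y_s^2)\le1\qquad\text{whenever }|x|\le1/4.\tag{4}$$

Take $x=\pm\lambda(\mathbf A_s\mathbf 1)_B$ and multiply over the trials. This gives $4\tau$ non-negative supermartingales starting at 1, one for each sign and each block index $B$.

The matrix $\mathrm i\mathbf A_s$ has eigenvalues in $\{0,\pm1\}$, and its square is $\mathbf A_s^\top\mathbf A_s$. Let $\mathbf X_s=\lambda\xi_s\,\mathrm i\mathbf A_s-\lambda^2y_s^2\mathbf A_s^\top\mathbf A_s$. Applying (4) on each eigenspace gives $\mathbb E\exp\mathbf X_s\preceq\mathbf I$. For fixed Hermitian $\mathbf H$ and random Hermitian $\mathbf X$, Lieb's theorem gives [Tropp, 2012, Corollary 3.3]

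$$\mathbb E\operatorname{tr}\exp(\mathbf H+\mathbf X)\le\operatorname{tr}\exp(\mathbf H+\ln\mathbb E\exp\mathbf X).$$

So $\operatorname{tr}\exp\sum_{\ell\le s}\mathbf X_\ell$ is a supermartingale starting at $2\tau$.

By Ville's inequality, the sum of all these supermartingales stays below $6\tau^2=\exp(\beta-1)$ with probability at least $1-1/\tau$. Taking logarithms gives (2) with $\beta-1$ in place of $\beta$. Finally, $1/\lambda\ge4$. □

For each $\theta$, pick $b^\theta\in\mathcal C_s(\theta)$, or $b^\theta=0$ if this set is empty. The upper confidence bound on the advantage of $v$ over $u$ is

$$U_s^\theta(u,v)=g(\theta,x_{s,v})+b^\theta(v)-g(\theta,x_{s,u})-b^\theta(u)+W_s(u,v).$$

Given $u$, draw $v$ uniformly from the $m_s$ arms of $\mathcal A_s$ with the largest $U_s^\theta(u,\cdot)$, and replace it by $u$ if $U_s^\theta(u,v)\le0$. This defines a Markov kernel $\Phi_s^\theta$ on $\mathcal A_s$ whose off-diagonal entries are at most $1/m_s$.

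**Lemma 4.2.** *If $b^*\in\mathcal C_s(\theta^*)$, then every $u\in\mathcal A_s$ satisfies*

$$\sum_v\Phi_s^{\theta^*}(u,v)\big(w_s(v)-w_s(u)+2W_s(u,v)\big)\ge\Delta_s(u).$$

*Proof.* Since $b^{\theta^*}-b^*\in\mathcal D_s$,

$$w_s(v)-w_s(u)\le U_s^{\theta^*}(u,v)\le w_s(v)-w_s(u)+2W_s(u,v).\tag{5}$$

By the right inequality, the sum is at least the average of the $m_s$ largest values of $U_s^{\theta^*}(u,\cdot)_+$. By the left inequality, that average is at least $\Delta_s(u)$. □

Algorithm 1 mixes these kernels by exponential weights, with learning rate

$$\eta=\min\left\{\frac1{32\kappa L},\sqrt{\frac{K\ln(2N)}{18\kappa LT}}\right\}.$$

> **Algorithm 1** Paired UCB
>
> Let $q_1$ be uniform on $\Theta$. In each trial $s$:
>
> *// Compute UCBs*
>
> 1. Compute $W_s(\cdot,\cdot)$ and the kernels $\Phi_s^\theta$. Put $\gamma_s=2\eta L/m_s$.
> 2. Let $\Phi_s(u,v)=(1-\gamma_s)\sum_\theta q_s(\theta)\Phi_s^\theta(u,v)+\gamma_s/|\mathcal A_s|$, and let $p_s$ be its stationary distribution.
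>
> *// Recommend*
>
> 3. Draw $u_s\sim p_s$ and $v_s\sim\Phi_s(u_s,\cdot)$. Play one of them by a fair coin and record $y_s$.
>
> *// Update*
>
> 4. For each $\theta$, put $\pi_s^\theta=p_s\Phi_s^\theta$, $\ \omega_s^\theta=\sum_{u,v}p_s(u)\Phi_s^\theta(u,v)W_s(u,v)$, and
> $$G_s(\theta)=\frac{\pi_s^\theta(a_s)-p_s(a_s)}{p_s(a_s)}\,r_s+2\omega_s^\theta.$$
> 5. Set $q_{s+1}(\theta)\propto q_s(\theta)\exp(\eta G_s(\theta))$.

By stationarity, $u_s$, $v_s$ and $a_s$ all have law $p_s$. A trial requires at most $N+L^2$ semidefinite programs of size polynomial in $L$ and $T$.

## 5 Regret Analysis

### 5.1 Total Width

View the trials of one level as edges between arms. A wide interval means that some error vector $e$ passes both tests but varies across the newest edge. The row test makes $e$ nearly harmonic for a random walk that runs backward in time. The spectral test lets $e$ fluctuate along the walk essentially only while the walk gains entropy. The next lemma shows that this cannot happen for many edges.

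**Lemma 5.1.** *Let $1,\dots,M$, with $1\le M\le\tau$, be the edges of a loopless multigraph on $[L]$. Cut the edges at each arm into consecutive blocks of size $n$, as above. Give the blocks costs $c(B)\ge0$ with sum $C$. Suppose that each edge $s$ has a vector $e=e_s\in\mathbb R^L$ with these properties.*

*(a) $|\nabla_se|\ge\epsilon/2$, and $|\nabla_\ell e|\le\epsilon$ for all $\ell\le s$.*

*(b) If $B$ is a full block of arm $a$ whose edges all precede $s$, then $\big|\sum_{\ell\in B}(e(a)-e(o_\ell))\big|\le c(B)$, where $o_\ell$ is the other end of $\ell$.*

*(c) For all non-negative weights $\mu$ on blocks,*

$$\sum_{\ell<s}\sqrt{\mu(B_\ell)\mu(B'_\ell)}\,(\nabla_\ell e)^2\le\epsilon\sum_B\mu(B)c(B).$$

*Then $M<hnL$ or $M\epsilon<4hC$.*

*Proof.* Suppose instead that $M\ge hnL$ and $hC/M\le\epsilon/4$.

**The walk.** A *real state* is an edge together with one of its ends. It belongs to the block of that end which contains the edge. Before the first block of each arm, insert $h$ dummy blocks, each with $n$ dummy states and cost 0. There are $2M+hnL\le3\tau$ states, so every entropy below is at most $\Lambda$. Write $B(z)$ for the block of a state $z$, and $e(z)$ for the value of $e$ at its arm.

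A step has two parts. First *slide* to a uniform state in the preceding block of the same arm. Then, if that state is real, *cross* to the other end of its edge with probability $1/2$.

Draw $s$ uniformly from $[M]$, let $Z_0$ be a uniform end of $s$, and take $h$ steps $Z_1,\dots,Z_h$. Every real block entered by a slide is full, and its edges precede $s$. The transition matrix has column sums at most 1, so $\mathbb P(Z_j=z)\le1/(2M)$ for all $z$. Hence, if $B$ is the block of $Z_j$ or the block preceding it,

$$\mathbb E\,c(B)\le\frac{nC}{2M}\qquad(0\le j<h).\tag{6}$$

Put $e=e_s$. Properties (a)–(c) are unchanged by adding a constant to $e$. So we may assume $e(Z_0)=\sigma|\nabla_se|/2$, where $\sigma$ is a uniform sign that identifies the starting end. Draw $j_*$ uniformly from $\{0,\dots,h-1\}$, independently of everything else, and put $\psi=\mathbb E[\sigma\mid s,j_*,Z_{j_*}]$.

**Step 1: the walk forgets its starting end.** Let $H_j(z)$ be the entropy of $Z_j$ given $Z_0=z$, and let $\bar H_j(s)$ be its entropy given the edge $s$. Given $s$, the mutual information between $\sigma$ and $Z_j$ is

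$$I_j(s)=\bar H_j(s)-\tfrac12\sum_{z\text{ on }s}H_j(z).$$

Let $z$ be a real state outside the first real block of its arm. By concavity of entropy, $H_{j+1}(z)$ is at least the average of $\bar H_j$ over the edges of the preceding block. Sum this over all such $z$. Each real state contributes its edge with weight at most 1, and the total weight is at least $2M-nL$. Therefore

$$\sum_{z\text{ real}}H_{j+1}(z)\ge2\sum_s\bar H_j(s)-nL\Lambda=\sum_{z\text{ real}}H_j(z)+2\sum_sI_j(s)-nL\Lambda.$$

Summing over $j<h$ gives $2\sum_{j<h}\sum_sI_j(s)\le2M\Lambda+hnL\Lambda\le3M\Lambda$. By Pinsker's inequality,

$$\mathbb E\psi^2\le2\,\mathbb E I_{j_*}(s)\le3\Lambda/h.\tag{7}$$

**Step 2: the drift is small.** By (b), the conditional mean of $e(Z_{j+1})-e(Z_j)$ is at most $c(B)/(2n)$ in absolute value, where $B$ precedes $B(Z_j)$. Subtract these conditional means from $e(Z_j)$ to obtain a martingale $Y_j$ with $Y_0=e(Z_0)$. By (6),

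$$\mathbb E|e(Z_{j_*})-Y_{j_*}|\le\frac{hC}{4M}\le\frac\epsilon{16}.\tag{8}$$

**Step 3: the variance is small.** Fix $s$ and $1\le j<h$. Let $P$ be the law of $Z_j$ given $s$, and put $\mu(B)=P(B)$ and $\tilde P(z)=\mu(B(z))/n$. Then $\sum_z\tilde P(z)\le1$.

After the next slide the entropy is exactly $-\sum_zP(z)\ln\tilde P(z)$, and crossing cannot lower it. Using $\ln x\le x-1$,

$$\bar H_{j+1}(s)-\bar H_j(s)\ge\sum_zP\ln\frac P{\tilde P}\ge2-2\sum_z\sqrt{P\tilde P}\ge\sum_z\Big(\sqrt P-\sqrt{\tilde P}\Big)^2.\tag{9}$$

If an edge has states $z,z'$, then $P(z)=P(z')$, and this is also the probability that step $j$ crosses the edge. The identity $2yy'+(x-y)^2+(x-y')^2-x^2=(y+y'-x)^2$ gives

$$P(z)\le2\sqrt{\tilde P(z)\tilde P(z')}+\Big(\sqrt{P(z)}-\sqrt{\tilde P(z)}\Big)^2+\Big(\sqrt{P(z')}-\sqrt{\tilde P(z')}\Big)^2.$$

Multiply by $(\nabla_\ell e)^2$ and sum over the edges $\ell<s$. By (a), (c) and (9),

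$$\mathbb E\big[(e(Z_j)-e(Z_{j-1}))^2\mid s\big]\le\frac{2\epsilon}n\,\mathbb E[c(B(Z_j))\mid s]+\epsilon^2\big(\bar H_{j+1}(s)-\bar H_j(s)\big).$$

The increments of $Y$ have no larger second moments. The entropies telescope, so (6) yields

$$\mathbb EY_{j_*}^2\le\frac{\epsilon^2}4+\frac{h\epsilon C}M+\epsilon^2\Lambda\le\frac32\Lambda\epsilon^2.\tag{10}$$

**Step 4: contradiction.** We have $\mathbb E[\sigma Y_{j_*}]=\mathbb E[\sigma Y_0]\ge\epsilon/4$. Also $\mathbb E[\sigma e(Z_{j_*})]=\mathbb E[\psi e(Z_{j_*})]$ and $|\psi|\le1$. Applying (8) twice gives $\mathbb E[\psi Y_{j_*}]\ge\epsilon/8$. But Cauchy–Schwarz, (7) and (10) give

$$\big(\mathbb E[\psi Y_{j_*}]\big)^2\le\frac{9\Lambda^2\epsilon^2}{2h}\le\frac{3\epsilon^2}{200}<\frac{\epsilon^2}{64}.\qquad\square$$

**Theorem 5.1.** *However the pairs are chosen, on every outcome,*

$$\sum_sW_s\le Q:=128h\lambda T+\frac{49Jh^2\beta L}\lambda+1=O\big(\sqrt{LT}\,\Lambda^4+L\Lambda^6\big).$$

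*Proof.* Fix a level $\epsilon$ with $M\ge1$ trials. Put $n=n_\epsilon$, and let $V_\epsilon$ be the sum of $y_s^2$ over these trials. Give each block of the level the cost $c(B)=2\beta/\lambda+2\lambda\sum_{\ell\in B}y_\ell^2$, which is twice its final diagonal entry in $\mathbf C$.

For each trial $s$ of the level, let $e\in\mathcal D_s$ attain $W_s$. Property (a) holds because $\mathcal D_s\subseteq\mathcal D_\ell$ for $\ell\le s$. Property (b) follows from the row test in (2).

For (c), apply the spectral test to the vector with entry $\sqrt{\mu(B)}\exp(\mathrm i\,e(a)/\epsilon)$ at each level-$\epsilon$ block $B$ of arm $a$, and zeros elsewhere. Summing over the earlier trials of the level, we get

$$\sum_{\ell<s}\sqrt{\mu(B_\ell)\mu(B'_\ell)}\;\nabla_\ell e\,\sin(\nabla_\ell e/\epsilon)\le\frac12\sum_B\mu(B)c(B).$$

Since $x\sin x\ge x^2/2$ on $[-1,1]$, property (c) follows.

If $M<hnL$, then $M\epsilon\le49h^2\beta L/\lambda$. Otherwise the level has at most $2M/n+L\le3M/n$ blocks, and Lemma 5.1 gives

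$$M\epsilon<4h\Big(\frac{6\beta M}{\lambda n}+4\lambda V_\epsilon\Big)\le\frac{M\epsilon}2+16h\lambda V_\epsilon.$$

In that case $M\epsilon\le32h\lambda V_\epsilon$. Sum over the $J$ levels, using $\sum_\epsilon V_\epsilon\le4T$. Trials with no level contribute at most 1. □

### 5.2 Upper Bound in the Top-1 and Top-K Scenarios

**Theorem 5.2.** *For all $1\le K\le L$ and all $T$, Paired UCB satisfies*

$$\mathrm R(T)\le17\sqrt{\frac{\kappa LT\ln(2N)}K}+64\kappa L\ln(2N)+O\big(\sqrt{LT}\ln^4(3KT)\big).$$

*Proof.* We drop the index $s$ where it is clear. We have $p(a)\ge2\eta/m$, $\ -p(a)\le\pi^\theta(a)-p(a)\le1/m$, and $0\le\omega^\theta\le4$. Hence $\eta G_s(\theta)\le1/2+8\eta\le1$. Since $\exp(z)\le1+z+z^2$ for $z\le1$, comparing the weight of $\theta^*$ with the total weight gives

$$\sum_sG_s(\theta^*)\le\frac{\ln N}\eta+\sum_s\sum_\theta q_s(\theta)\big(G_s(\theta)+\eta G_s(\theta)^2\big).\tag{11}$$

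Because $a_s\sim p$, we have $\mathbb E_sG_s(\theta)=\langle\pi^\theta-p,w\rangle+2\omega^\theta\ge-1$. When $b^*\in\mathcal C_s(\theta^*)$, averaging Lemma 4.2 over $u\sim p$ gives $\mathbb E_sG_s(\theta^*)\ge\mathbb E_s\Delta_s(a_s)$. By Lemma 4.1 and $\Delta_s\le1$, the left side of (11) has expectation at least $D-2$.

For the right side, let $\bar\pi$ and $\bar\omega$ be the $q_s$-averages of $\pi^\theta$ and $\omega^\theta$. The definition of $\Phi_s$ and stationarity give $(1-\gamma)\bar\pi\le p$ and $(1-\gamma)\bar\omega\le\mathbb E_sW_s$. Since $\gamma\le1/2$,

$$\mathbb E_s\sum_\theta q(\theta)G(\theta)\le2\gamma\langle p,w\rangle+2\bar\omega\le\frac{4\eta Lw^{\max}}m+4\,\mathbb E_sW_s.$$

Next, $(\pi^\theta(a)-p(a))^2\le\pi^\theta(a)/m+p(a)^2$ and $r_s^2\le r_s$. Therefore

$$\mathbb E_s\sum_\theta q(\theta)G(\theta)^2\le2\sum_a\Big(\frac{\bar\pi(a)}{m\,p(a)}+p(a)\Big)w(a)+32\bar\omega\le\frac{4Lw^{\max}}m+2\,\mathbb E_sr_s+64\,\mathbb E_sW_s.$$

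Insert both bounds in (11) and use $\eta\le1/32$. Lemma 3.1 and Theorem 5.1 give

$$D-2\le\frac{\ln N}\eta+\frac{16\eta\kappa L}K(T+KD)+2\eta T+6Q.$$

Since $16\eta\kappa L\le1/2$ and $K\le L$,

$$\mathrm R(T)\le D\le\frac{2\ln N}\eta+\frac{36\eta\kappa LT}K+12Q+4.$$

The choice of $\eta$ gives the first two terms of the theorem. If $L\Lambda^4\le T$, then $Q=O(\sqrt{LT}\Lambda^4)$. Otherwise the theorem follows from $\mathrm R(T)\le T$. □

The gain in $K$ arises because each kernel spreads its proposal over $m_s$ arms, which divides the main variance term by $m_s$.

### 5.3 Lower Bound

The construction extends the splitting argument of Agarwal *et al.* [2012] to lists.

**Theorem 5.3.** *Let $L'=L/K$ be an integer at least 4, and let $T\ge KL\ln(eN)$. There is a class of at most $N$ functions on which every policy has worst-case regret*

$$\Omega\left(\sqrt{LT\Big(1+\frac{\ln N}{K\ln L'}\Big)}\right),$$

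*even with $\nu_t=0$ and features fixed in advance.*

*Proof.* Vial *et al.* [2022, Theorem 1] prove that, if $L/K\in\{4,5,\dots\}$ and $T\ge L$, every policy has regret $\Omega(\sqrt{LT})$ for some constant mean vector in $[0,1]^L$. This is the case $g=0$. It remains to prove $\Omega(\sqrt{L'MT})$ when $M=\lfloor\ln N/\ln L'\rfloor\ge1$.

Divide the arms into $L'$ groups of size $K$. Use $M$ phases of $T'=\lfloor T/M\rfloor\ge L'$ rounds each. The feature of an arm records the phase and its group. Put $b^*=0$, $\Theta=[L']^M$, $p=1/(2K)$ and $\delta=\frac14\sqrt{L'/T'}$. In phase $i$, the arms of group $\theta_i$ have mean $p(1+\delta)$, and all others have mean $p$.

Fix $i$ and the other coordinates of $\theta$. Let $\mathbb P_j$ be the law of the history when $\theta_i=j$, and let $\mathbb P_0$ be its law when no group is favored in phase $i$. Let $n_j$ count the list entries from group $j$ in that phase, so that $\sum_jn_j=KT'$.

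The divergence between Bernoulli laws with means $p$ and $p(1+\delta)$ is at most $4p\delta^2$. Thus $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4p\delta^2\,\mathbb E_0n_j$, and the average over $j$ is at most $1/8$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_jn_j/(KT')$ is at most $1/L'+1/4\le1/2$.

Each list entry outside the favored group loses at least $p\delta(1-p(1+\delta))^{K-1}\ge p\delta/4$. For uniform $\theta$, each phase therefore has expected regret at least $KT'p\delta/8=\sqrt{L'T'}/64$. Sum over the $M$ phases. □

When $T\ge KL\ln(eN)$, the middle term of Theorem 5.2 is $\tilde O(\sqrt{LT\ln(2N)/K})$. The two theorems then give the rate stated in the abstract.

## 6 Linear Parametric Implementation

Now let $g(\theta,x)=\theta^\top x$, with $\theta$ and $x$ in the unit ball of $\mathbb R^d$.

**Theorem 6.1.** *Paired UCB, run on a $(1/\tau)$-net of the ball with $N\le(3\tau)^d$ points, has regret $\tilde O\big(\sqrt{LT(1+d/K)}+dL\big)$.*

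*Proof.* Replace $\theta^*$ by its nearest net point. Each residual changes by at most $2/\tau$. The matrix in (2) changes by at most 2 in operator norm and in each row sum, which the slack in Lemma 4.1 absorbs. Inequality (5) then holds up to $2/\tau$, and Lemma 4.2 up to $4/\tau$. This adds at most 8 to the bound of Theorem 5.2. □

The net is exponentially large. We can avoid it at some cost in regret, by following the two steps of SPUCB: center the features, then run ridge regression. The centering now comes from convex duality.

**Theorem 6.2.** *There is an algorithm with regret $\tilde O(\sqrt{dLT}+d\sqrt{KT})$ that needs only linear algebra and $O(L^2)$ semidefinite programs of polynomial size per trial.*

*Proof.* **Centering.** Let $\widetilde{\mathcal D}_s$ be the symmetric convex set of $(\vartheta,e)\in\mathbb R^d\times[-2,2]^L$ for which $\frac12(\nabla_\ell g_\vartheta+\nabla_\ell e)_{\ell<s}$ is quiet. It contains $(\vartheta,0)$ whenever $\|\vartheta\|\le1/\tau$.

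For a pair $(u,v)$, the function $\vartheta\mapsto\max\{e(v)-e(u):(\vartheta,e)\in\widetilde{\mathcal D}_s\}$ is concave. It equals $W_s(u,v)\le4$ at 0 and is non-negative for $\|\vartheta\|\le1/\tau$. So it has a supergradient $\zeta$ at 0 with $\|\zeta\|\le4\tau$, given by a dual solution of the semidefinite program. By symmetry,

$$|e(v)-e(u)-\zeta^\top\vartheta|\le W_s(u,v)\qquad\text{on }\widetilde{\mathcal D}_s.$$

Find $\theta^\circ$ in the unit ball and $b^\circ\in\mathcal C_s(\theta^\circ)$, using zeros if none exist. This is a jointly convex problem. Put

$$\phi=x_{s,v}-x_{s,u}+\zeta,\qquad z=b^\circ(v)-b^\circ(u)-\zeta^\top\theta^\circ.$$

On the event of Lemma 4.1, $(\theta^*-\theta^\circ,b^*-b^\circ)\in\widetilde{\mathcal D}_s$. Hence

$$|w_s(v)-w_s(u)-z-\phi^\top\theta^*|\le W_s(u,v).\tag{12}$$

**Regression.** Let $\phi_s,z_s$ belong to the chosen pair. Put $\alpha_s=W_s+Q/\tau$, so that $\sum_s\alpha_s\le2Q$, and

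$$\mathbf V_s=\mathbf I+\sum_{\ell<s}\frac{\phi_\ell\phi_\ell^\top}{\alpha_\ell},\qquad\hat\theta_s=\mathbf V_s^{-1}\sum_{\ell<s}\frac{\phi_\ell(y_\ell-z_\ell)}{\alpha_\ell}.$$

Then $\ln\det\mathbf V_s\le\Xi:=d\ln(1+36\tau^4)$.

We use two facts from Abbasi-Yadkori *et al.* [2011, Theorem 1 and Lemma 11], for predictable vectors $X_\ell$ and $\mathbf V_s=\mathbf I+\sum_{\ell<s}X_\ell X_\ell^\top$:

- For conditionally $R$-sub-Gaussian noise $\varepsilon_\ell$, with probability at least $1-\delta$, $\|\sum_{\ell<s}\varepsilon_\ell X_\ell\|^2_{\mathbf V_s^{-1}}\le R^2\ln(\det\mathbf V_s/\delta^2)$ for all $s$.
- Always, $\sum_{\ell<s}\min\{1,\|X_\ell\|^2_{\mathbf V_\ell^{-1}}\}\le2\ln\det\mathbf V_s$.

Take $X_\ell=\phi_\ell/\sqrt{\alpha_\ell}$, $\varepsilon_\ell=\xi_\ell/\sqrt{\alpha_\ell}$, $R^2=4\tau/Q$ and $\delta=1/\tau$. The errors in (12) contribute at most $(\sum_\ell W_\ell^2/\alpha_\ell)^{1/2}\le\sqrt Q$ to $\|\hat\theta_s-\theta^*\|_{\mathbf V_s}$, and the regularizer contributes at most 1. So with probability at least $1-2/\tau$, for all $s$,

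$$\|\hat\theta_s-\theta^*\|_{\mathbf V_s}\le\varrho:=1+\sqrt Q+\sqrt{8\tau\Xi/Q}.$$

**Selection.** Put

$$\Gamma_s(u,v)=W_s(u,v)+\varrho\|\phi\|_{\mathbf V_s^{-1}},\qquad U_s(u,v)=\min\{1,\ z+\phi^\top\hat\theta_s+\Gamma_s(u,v)\}.$$

On the event above, (5) and Lemma 4.2 hold for $U_s$ with $\min\{1,\Gamma_s\}$ in place of $W_s$. Use the single kernel built from $U_s$, and draw $u_s$ from a stationary distribution of it. Then $\mathbb E_s[w_s(v_s)-w_s(u_s)]=0$, so

$$\mathrm R(T)\le D\le2+2\,\mathbb E\sum_s\min\{1,\Gamma_s(u_s,v_s)\}.$$

At most $2\Xi$ trials have $\|X_s\|_{\mathbf V_s^{-1}}>1$. Applying Cauchy–Schwarz to the others bounds the sum by

$$Q+2\Xi+2\varrho\sqrt{\Xi Q}=O\big(\sqrt\Xi\,Q+\Xi\sqrt\tau\big).$$

Finally, bound $Q$ as at the end of the proof of Theorem 5.2. □

For $K=1$ this replaces the earlier $\tilde O((d+L)\sqrt T)$ by $\tilde O(\sqrt{d(d+L)T})$, which is optimal in $L$ and $T$ up to logarithms. We do not claim that either linear bound is optimal in $d$. For short lists, both can exceed the bound that Peng *et al.* state without shocks.

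## 7 Conclusions

With item biases, adversarial common shocks and reactive features, the minimax regret for a class of $N$ functions is $\tilde\Theta(\sqrt{LT(1+\ln N/K)})$ in the range of Theorem 5.3. The results are theoretical: the constants are large, and we report no experiments. The correct power of the logarithm, the rate at shorter horizons, and the optimal dependence on $d$ with shocks are not settled here.

## References

[Abbasi-Yadkori *et al.*, 2011] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

[Agarwal *et al.*, 2012] A. Agarwal, M. Dudík, S. Kale, J. Langford, and R. Schapire. Contextual bandit learning with predictable rewards. In *AISTATS*, 2012.

[Auer, 2002] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3, 2002.

[Auer *et al.*, 2002] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

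[Benjamini *et al.*, 2015] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43(5), 2015.

[Blum and Mansour, 2007] A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 8, 2007.

[Das and Sinha, 2024] N. Das and G. Sinha. Linear contextual bandits with hybrid payoff: Revisited. arXiv:2406.10131, 2024.

[Erschler and Karlsson, 2010] A. Erschler and A. Karlsson. Homomorphisms to $\mathbb R$ constructed from random walks. *Annales de l'Institut Fourier*, 60(6), 2010.

[Foster and Rakhlin, 2020] D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

[Greenewald *et al.*, 2017] K. Greenewald, A. Tewari, S. Murphy, and P. Klasnja. Action centered contextual bandits. In *NeurIPS*, 2017.

[Jin, 2026] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

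[Kim *et al.*, 2025] S.-J. Kim, G.-S. Kim, and M. Oh. Experimental design for semiparametric bandits. In *COLT*, 2025.

[Krishnamurthy *et al.*, 2018] A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis. Semiparametric contextual bandits. In *ICML*, 2018.

[Kveton *et al.*, 2015] B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. In *ICML*, 2015.

[Liu *et al.*, 2023] X. Liu, J. Zuo, S. Wang, J. C. S. Lui, M. Hajiesmaili, A. Wierman, and W. Chen. Contextual combinatorial bandits with probabilistically triggered arms. In *ICML*, 2023.

[Peng *et al.*, 2019] Y. Peng, M. Xie, J. Liu, X. Meng, N. Li, C. Yang, T. Yao, and R. Jin. A practical semi-parametric contextual bandit. In *IJCAI*, 2019.

[Qin and Zhang, 2026] H. Qin and C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.

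[Tropp, 2012] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

[Vial *et al.*, 2022] D. Vial, S. Sanghavi, S. Shakkottai, and R. Srikant. Minimax regret for cascading bandits. In *NeurIPS*, 2022.

[Zierahn *et al.*, 2026] L. Zierahn, W. M. Koolen, S. Agrawal, C. Katsimerou, and D. van der Hoeven. Best arm identification for bandits with shifting means. arXiv:2610.10488, 2026.

[Zoghi *et al.*, 2014] M. Zoghi, S. Whiteson, R. Munos, and M. de Rijke. Relative upper confidence bound for the K-armed dueling bandit problem. In *ICML*, 2014.
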